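# A Short Proof of Exponential Convergence to a Ball for Subsystem-Based Fault-Tolerant Control of Torque-Constrained Manipulators

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the stability theorem of Shahna and Mattila for subsystem-based fault-tolerant control (SBFC) of manipulators with $n$ degrees of freedom (DoF). The theorem states that the tracking error converges exponentially to a ball. It assumes that the actuator effectiveness, a coefficient combining faults and saturation, has a positive lower bound along the motion. With finite torque limits and bounded stuck torques, this hypothesis bounds the filtered tracking error algebraically. Two scalar inequalities then bound the position and velocity errors. No Lyapunov function, parameter error, or small-gain argument is needed, and all positive gains are allowed. For a given effectiveness bound, the rate and the radius are independent of the initial state. So is the overshoot constant, if the acceleration error grows at most linearly with the velocity error. A second short proof dispenses with the saturation model, assuming instead a uniformly positive definite input matrix and uncertainty of at most linear growth.

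**Index Terms**—Adaptive control, fault-tolerant control, input saturation, robotic manipulator.

## I. INTRODUCTION

Passive fault-tolerant control uses one feedback law for healthy and damaged actuators alike. For manipulators, its analysis must account for uncertain dynamics, lost effectiveness, and torque limits together. Shahna and Mattila [1] merged the last two effects into one diagonal effectiveness matrix and designed the SBFC, a two-step adaptive controller. Their main theorem asserts uniform exponential stability (UES), meaning exponential convergence to a ball, a notion they take from Corless and Leitmann [2]. Shahna, Bahari, and Mattila [3] used the same notion for electrically driven manipulators.

The proof in [1], which is the only earlier one known to us, occupies its Eqs. (29)–(62). It introduces two ideal parameters, builds two nested Lyapunov functions, and applies four weighted Young inequalities. It ends with a small-gain argument for exponentially weighted suprema. The first half is the leakage analysis of Ioannou and Kokotović [4]. Including the adaptive gain in the Lyapunov function remains the usual approach, as in the recent fault-tolerant design of Dallabona et al. [5].

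Two other known ideas lead to a shorter route. Slotine and Li [6] treated the position error as the output of a stable first-order filter driven by a composite error. Karafyllis and Krstic [7] emphasized that an estimate with leakage acts as a dynamic gain, and they gave output estimates that leave out the adaptive state. We combine these ideas with one observation: under the hypotheses of [1], the input of the filter is bounded for an algebraic reason.

The contributions are as follows: (1) a three-step proof of the theorem of [1], under its own effectiveness hypothesis and without its bounds on the uncertainty; (2) an explicit estimate of the true velocity error, whereas the proof in [1] stops at the transformed error; and (3) a separate short proof that does not use the saturation model, under definiteness and growth conditions.

Section II recalls the model. Section III recalls the controller and gives the proofs. Section IV examines the hypotheses through examples.

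## II. SYSTEM MODEL AND PROBLEM STATEMENT

### A. N DoF Manipulator

The plant of [1] is

$$I(q)\ddot q=S(T)-C_m(q,\dot q)\dot q-f(\dot q)-G(q)-T_L. \tag{1}$$

Here $q\in\mathbb R^n$ is the joint position, $I(q)$ is the inertia matrix, and $S(T)$ is the delivered torque. The remaining terms are the Coriolis, friction, gravity, and load torques. The constant $I_{min}>0$ is a lower bound for the eigenvalues of $I(q)^{-1}$.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\tau=t-t_0$. Solutions are locally absolutely continuous on $[t_0,\infty)$, and differential relations hold almost everywhere.

### B. Actuator Faults

A command $T_c$ produces the torque

$$T=(I_{n\times n}-\epsilon)T_c+\epsilon T_{sat},\qquad \epsilon=\operatorname{diag}(\epsilon_i),\quad 0\le\epsilon_i(t)<1. \tag{2}$$

The stuck torque $T_{sat}$ is a fixed vector or, more generally, a bounded signal. Let $T_s$ bound the absolute values of its components.

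### C. Torque Constraint

The map $S$ clips each $T_i$ to a finite interval $[\underline T_i,\overline T_i]$. It is written in [1] as $S(T)=s_1T+s_2$, with $s_1=\operatorname{diag}(s_{1i})$. Here $s_{1i}=1$ inside the interval and $s_{1i}=1/(|T_i|+1)$ outside it. In both cases,

$$0<s_{1i}\le1,\qquad |s_{1i}T_i|\le T_m:=\max_l\max\{1,|\underline T_l|,|\overline T_l|\}. \tag{3}$$

The effectiveness matrix is $\bar\lambda=s_1(I_{n\times n}-\epsilon)=\operatorname{diag}(\bar\lambda_i)$. The standing hypothesis of [1], introduced with its Eq. (13) and used throughout its proof, is that some constant $\bar\lambda_{min}$ satisfies

$$\bar\lambda_i(t)\ge\bar\lambda_{min}>0\qquad\text{for all } i \text{ and all } t\ge t_0. \tag{4}$$

## III. ANALYSIS OF THE SBFC STRATEGY

### A. Adaptive SBFC Law

For a reference $x_d$, let $e_1=q-x_d$, $e_2=\dot e_1$, and $e=(e_1,e_2)$. Fix positive gains $\delta_j,\zeta_j,k_j,\sigma_j$ for $j=1,2$, and abbreviate

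$$a_j=\tfrac12(\delta_j+\zeta_j\hat\phi_j),\qquad c_j=\tfrac14k_j\zeta_j^2.$$

The transformed error $Q=(Q_1,Q_2)$, the command, and the adaptive laws of [1] are

$$Q_1=e_1,\qquad Q_2=e_2+a_1e_1,\qquad T_c=-a_2I_{min}^{-1}Q_2, \tag{5}$$

$$\dot{\hat\phi}_j=-k_j\sigma_j\hat\phi_j+\tfrac12\zeta_jk_j\|Q_j\|^2,\qquad \hat\phi_j(t_0)\ge0. \tag{6}$$

By (6), $\mathrm e^{k_j\sigma_jt}\hat\phi_j$ is nondecreasing, so $\hat\phi_j\ge0$. Hence

$$a_j\ge\tfrac12\delta_j,\qquad \dot a_j=c_j\|Q_j\|^2-k_j\sigma_j\left(a_j-\tfrac12\delta_j\right)\le c_j\|Q_j\|^2. \tag{7}$$

**Definition (1)** [1]: The tracking error has the UES property if, for any initial condition, there are positive constants $\alpha,\beta,\tilde\mu$ such that

$$\|e(t)\|\le\beta\,\mathrm e^{-\alpha\tau}\|e(t_0)\|+\tilde\mu\qquad (t\ge t_0). \tag{8}$$

### B. Stability Analysis

The following is Theorem (1) of [1], with explicit constants. The uncertainty bounds in Assumption (1) of [1] are not needed.

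**Theorem (1):** Consider the manipulator of Section II under the controller (5)–(6), with arbitrary positive gains. Set

$$\alpha=\frac{\delta_1}{2},\qquad R=\frac{2\sqrt n\,I_{min}(T_m+T_s)}{\bar\lambda_{min}\,\delta_2}.$$

Along every solution satisfying (4),

$$\|Q(t)\|\le \mathrm e^{-\alpha\tau}\|Q(t_0)\|+R+R/\alpha, \tag{9}$$

and the UES estimate (8) holds with

$$\beta=\sqrt2+\frac{2c_1}{\alpha}\|e_1(t_0)\|^2,\qquad \tilde\mu=2R+\frac R\alpha+\frac{4c_1R^3}{\alpha^4}.$$

**Proof:** *Step 1: the filtered error.* Multiplying (2) by $s_1$ gives $\bar\lambda T_c=s_1T-s_1\epsilon T_{sat}$. By (3), each component of the right-hand side has absolute value at most $T_m+T_s$. Thus (4) gives $\|T_c\|\le\sqrt n\,(T_m+T_s)/\bar\lambda_{min}$. Since $Q_2=-I_{min}T_c/a_2$ and $a_2\ge\delta_2/2$,

$$\|Q_2\|\le R. \tag{10}$$

*Step 2: the position error.* By (5), $\dot e_1=-a_1e_1+Q_2$, so

$$\frac{d}{dt}\|e_1\|\le-a_1\|e_1\|+R. \tag{11}$$

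Because $a_1\ge\alpha$, integration gives

$$\|e_1(t)\|\le \mathrm e^{-\alpha\tau}\|e_1(t_0)\|+R/\alpha. \tag{12}$$

Adding (10) and (12) proves (9).

*Step 3: the velocity error.* Let $y=\max\{a_1\|e_1\|-R,\,0\}$. Since $e_2=Q_2-a_1e_1$, (10) gives $y(t_0)\le\|e_2(t_0)\|$ and $\|e_2\|\le y+2R$. Where $y>0$, (7) and (11) give

$$\dot y\le-a_1y+c_1\|e_1\|^3.$$

This also holds almost everywhere on $\{y=0\}$, since $\dot y=0$ almost everywhere there. Using $a_1\ge\alpha$, (12), and $(u+v)^3\le4u^3+4v^3$ for $u,v\ge0$, we obtain

$$\dot y\le-\alpha y+4c_1\|e_1(t_0)\|^3\mathrm e^{-3\alpha\tau}+4c_1R^3/\alpha^3.$$

Integration yields

$$\|e_2(t)\|\le\Big(\|e_2(t_0)\|+\frac{2c_1}{\alpha}\|e_1(t_0)\|^3\Big)\mathrm e^{-\alpha\tau}+\frac{4c_1R^3}{\alpha^4}+2R. \tag{13}$$

Adding (12) and (13), and using $\|e_1(t_0)\|+\|e_2(t_0)\|\le\sqrt2\,\|e(t_0)\|$, proves (8). ∎

**Remark (1):** The proof in [1] ends with exponential convergence of $Q$ to a ball, at a rate below $\delta_1/2$. Steps 1 and 2 alone therefore replace that proof, and they give the rate $\delta_1/2$. Our radius is a different expression from the one in [1], and we do not claim that it is smaller.

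**Remark (2):** For a given $\bar\lambda_{min}$, only $\beta$ depends on the initial state, which Definition (1) permits. This dependence disappears if

$$\|\dot e_2\|\le H(1+\|e_2\|)$$

for a constant $H>0$. By (1), such an $H$ exists when the friction is bounded and, as in [1], so are $I^{-1}$, $I^{-1}(C_m\dot q+G)$, $T_L$, and $\ddot x_d$. Friction of linear growth is also allowed if $\dot x_d$ is bounded.

In this case, Landau's interpolation argument [8] replaces Step 3. Let $\rho$ be the right-hand side of (12) at time $t$. Put $h=1/(2H)$ and $m=\max_{[t,t+h]}\|e_2\|$. The mean of $e_2$ on $[t,t+h]$ is $(e_1(t+h)-e_1(t))/h$, whose norm is at most $4H\rho$. On that interval, $e_2$ differs from its mean by at most $hH(1+m)=(1+m)/2$. Hence $m\le8H\rho+1$, and (8) holds with

$$\beta=1+8H,\qquad \tilde\mu=1+(1+8H)R/\alpha.$$

### C. Stability Without the Saturation Model

The proof of the theorem of [1] is complete. Since Step 1 uses the finite torque limits, we add an independent result that does not. It applies, for example, to unconstrained actuators.

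The error equations (20) of [1] are

$$\dot Q_1=-a_1Q_1+Q_2,\qquad \dot Q_2=-a_2I_{min}^{-1}I(q)^{-1}\bar\lambda Q_2+d, \tag{14}$$

where $d$ collects all remaining terms. Assumption (1) of [1] bounds $\|d\|$ by a constant plus a multiple of a smooth positive function $r_1$. We assume that, along the solution,

$$Q_2^\top I(q)^{-1}\bar\lambda Q_2\ge I_{min}\bar\lambda_{min}\|Q_2\|^2,\qquad \|d\|\le D+b\|Q\|, \tag{15}$$

with $0<\bar\lambda_{min}\le1$ and arbitrary $D,b\ge0$.

The first inequality is used tacitly in [1] to pass from its Eq. (38) to (39). The second holds whenever $r_1$ is bounded or grows at most linearly in $\|Q\|$. It takes the place of Eq. (57) of [1], where a weighted supremum of $r_1^2$ is taken to be dominated by that of $\|Q\|^2$. The argument below is the standard one of [4], which also underlies the first half of the proof in [1]. A single large constant $K$ makes the second half unnecessary.

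**Theorem (2):** For arbitrary positive gains, every solution of (5), (6), and (14) that satisfies (15) obeys (8) with $\alpha=\min_jk_j\sigma_j$. The constants $\beta$ and $\tilde\mu$ may depend on $\hat\phi_j(t_0)$, but only $\beta$ depends on $e(t_0)$.

**Proof:** Put $w_1=1$, $w_2=\bar\lambda_{min}$, $K=(2+2b+\alpha)/(2\bar\lambda_{min})$, and

$$V=\|Q\|^2+\sum_j\frac{w_j}{c_j}(a_j-K)^2.$$

By (14) and (15),

$$\frac d{dt}\|Q\|^2\le-2\sum_jw_ja_j\|Q_j\|^2+(2+2b)\|Q\|^2+D^2.$$

By (7) and $-2uv\le(u-v)^2-u^2$,

$$\frac d{dt}(a_j-K)^2\le2c_j(a_j-K)\|Q_j\|^2+k_j\sigma_j\big[(K-\tfrac12\delta_j)^2-(a_j-K)^2\big].$$

In $\dot V$, the terms $a_j\|Q_j\|^2$ cancel, and the choice of $K$ leaves

$$\dot V\le-\alpha V+C,\qquad C=D^2+\sum_j\frac{w_jk_j\sigma_j}{c_j}(K-\tfrac12\delta_j)^2.$$

Thus $\|Q\|^2\le V\le V(t_0)\mathrm e^{-\alpha\tau}+C/\alpha$. Next, (5) and $a_1\le K+\sqrt{c_1V}$ give

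$$\|e\|\le(2+a_1)\|Q\|\le L(1+V),\qquad L=2+K+\sqrt{c_1}.$$

For fixed $\hat\phi_j(t_0)$, the vector $Q(t_0)$ is linear in $e(t_0)$. Hence $V(t_0)\le L_0(1+\|e(t_0)\|^2)$ for some $L_0>0$ independent of $e(t_0)$. This proves (8) with $\beta=LL_0(1+\|e(t_0)\|)$ and $\tilde\mu=L(1+L_0+C/\alpha)$. ∎

## IV. VALIDITY OF THE HYPOTHESES

The following examples show the scope of the theorems. Neither proof depends on them.

*The effectiveness bound.* Condition (4) restricts the motion as well as the faults. If each $1-\epsilon_i$ is bounded away from zero, then (4) holds for some $\bar\lambda_{min}$ exactly when $T_c$ is bounded. Step 1 gives one implication, and (2) with the formula for $s_{1i}$ gives the other. Theorem (1), here as in [1], is conditional in this sense.

The condition cannot be omitted, nor deduced from $\epsilon_i\ne1$. Take a healthy joint $\ddot q=S(T)-T_L$ with $x_d=0$ and $T_L=\overline T_1+1$. Then $\ddot q\le-1$ for every command, so the error diverges.

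*The definiteness condition.* The first inequality in (15) does not follow from the positivity of the two matrices. For instance,

$$I^{-1}=\begin{bmatrix}1&0.9\\0.9&1\end{bmatrix},\qquad \bar\lambda=\begin{bmatrix}1&0\\0&0.1\end{bmatrix},\qquad Q_2=\begin{bmatrix}1\\-2\end{bmatrix}$$

give $Q_2^\top I^{-1}\bar\lambda Q_2=-0.58$. Zhou, Huang, and Song [9] discuss such definiteness as a separate controllability condition. The corresponding step in [1] thus needs an extra hypothesis, which our proof of Theorem (1) avoids.

*The growth condition.* Without torque limits, smoothness of $r_1$ is not enough. In (14), take $n=1$, $I=I_{min}=\bar\lambda=1$, and $d=Q_2^3$, so that $|d|\le r_1:=1+Q_2^4$. For $u=Q_2^2-a_2$, we have $\dot Q_2=uQ_2$ and $\dot u\ge(2u-c_2)Q_2^2$. If $u(t_0)>c_2/2$, then $u$ increases and $Q_2$ is unbounded.

*The overshoot constant.* The error equations alone do not give one $\beta$ for all initial errors, even with $d=0$. Take $n=1$, $Q_2\equiv0$, and $e_1(t_0)=N$, with $\hat\phi_j(t_0)$ fixed. Then $\|e(t_0)\|=O(N)$. Rescale by $E=e_1/N$, $A=a_1/N$, and $s=N\tau$. As $N\to\infty$, (7) and (14) tend to

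$$E'=-AE,\qquad A'=c_1E^2,\qquad E(0)=1,\quad A(0)=0.$$

By continuous dependence, $|e_2(t_0+1/N)|/N^2\to A(1)E(1)>0$. This contradicts (8) for any fixed $\beta$ and $\tilde\mu$. A global $\beta$ therefore needs further information, such as the acceleration bound in Remark (2).

## V. CONCLUSIONS

The stability theorem for the SBFC follows from three elementary estimates. The assumed effectiveness bound limits the command, and with it the filtered error. A stable first-order equation then bounds the position error, and a second one bounds the velocity error. The adaptive laws enter only through the inequalities (7). Without the saturation model, one quadratic function suffices under the conditions (15). Deriving the effectiveness bound from the torque limits, the loads, and the initial state is a separate feasibility problem, which neither [1] nor this paper solves.
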